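# On the complexity of exact linesearches in arbitrary directions, and of searches along curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case number of iterations needed to reduce the gradient norm below $\epsilon$ is analyzed for methods that move along lines or curves on which the objective never increases. Exact linesearches stopping at the first minimizer are of this type. The objective is bounded below and its first $p$ derivatives are Lipschitz continuous. For searches along lines, with no restriction on the directions, the optimal order in every dimension $n\ge2$ is shown to be $\epsilon^{-2}$ if $p=1$, $\epsilon^{-3/2}$ if $p=2$ and $\epsilon^{-4/3}$ for all $p\ge3$. If $n$ is fixed and $p\ge4$, searches along polynomial arcs of degree $m$ achieve the exponent $\frac{2m+2}{2m+1}+\frac{2m-2}{p(2m+1)}$. For such methods that periodically obtain a fixed fraction of the decrease of a steepest-descent step, the exponent cannot be less than $\frac{2m+2}{2m+1}$ when $n>m$, and the best exponent in a bound independent of $n$ is $4/3$ for every $m$ and every $p\ge3$.

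## 1 Introduction

When the objective has a Lipschitz continuous gradient, steepest descent finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations (Nesterov, 2004). Cartis, Gould and Toint (2010, 2012) proved that this is essentially sharp, first for inexact linesearches and then for the exact linesearch that stops at the first minimizer. Their second example traps the iterates in a planar corridor, where they zig-zag because successive directions are orthogonal. It thus leaves open whether the directions or the linesearch are to blame.

The question extends to smoother problems. If the $p$-th derivative is Lipschitz continuous, regularization methods need $O(\epsilon^{-(p+1)/p})$ iterations (Birgin, Gardenghi, Martínez, Santos and Toint, 2017), which is optimal in high dimension (Carmon, Duchi, Hinder and Sidford, 2020). Backtracking linesearch methods attain this order for $p=2$ (see Royer and Wright, 2018). We know of no corresponding result for exact linesearches when $p\ge3$. The difficulty is that a regularized step may cross a ridge in front of which the linesearch would stop.

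Lower bounds based on lack of information do not settle the matter. For $p=1$ they give the exponent two in sufficiently large fixed dimensions (Zhou, Liu and Suzuki, 2026, Ou, Paudice and Wang, 2026), but $O(\epsilon^{-1})$ evaluations suffice in the plane (Hollender and Zampetakis, 2023). The closest earlier work is that of Jarre (2013), who proposed counting the segments of an arbitrary polygonal descent path. He showed that their number is exponential in the dimension for a modified Chebyshev–Rosenbrock function (see also Cartis, Gould and Toint, 2013). A similar count is used for interior-point methods by Allamigeon, Dadush, Loho, Natura and Végh (2022).

We adopt Jarre's viewpoint and consider *monotone* searches, along which the objective never increases. For objectives that are bounded below and whose first $p$ derivatives are Lipschitz continuous, we prove three results.

1. In every dimension $n\ge2$, the optimal complexity of monotone linesearch methods is of order $\epsilon^{-1-1/\min(p,3)}$. The lower bound holds even if the directions are chosen with complete knowledge of the objective. The upper bound is independent of $n$ and uses exact linesearches at all iterations but the last. Such methods can therefore exploit three derivatives, and no more.
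2. If $n$ is fixed and $p\ge4$, monotone searches along polynomial arcs of degree $m$ need $O(\epsilon^{-\alpha})$ iterations, where
$$\alpha=1+\frac1p+\frac{p-3}{p(2m+1)}=\frac{2m+2}{2m+1}+\frac{2m-2}{p(2m+1)}.\tag{1.1}$$
This is less than $4/3$ as soon as $m\ge2$.
3. Suppose that a method periodically obtains a fixed fraction of the decrease of a steepest-descent step, as the method of item 2 does. Then monotone searches in affine subspaces of dimension $m<n$ need a multiple of $\epsilon^{-(2m+2)/(2m+1)}$ iterations in the worst case, so that (1.1) is sharp as $p\to\infty$. If $n$ may grow with $1/\epsilon$, they need a multiple of $\epsilon^{-4/3}$ iterations for every fixed $m$.

Section 2 defines the methods and problems. Upper bounds are derived for lines in Section 3 and for curves in Section 4. Section 5 constructs the counter-examples, which are verified in Section 6, and Section 7 concludes.

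## 2 Methods with monotone searches

We wish to minimize $f:\mathbb R^n\to\mathbb R$ from a starting point $x_0$. We write $g=\nabla f$, and $\|\cdot\|$ denotes the Euclidean norm and the tensor norms it induces. Our assumptions depend on an integer $p\ge1$.

**AF.0** There is a $\Delta>0$ such that $f(x)\ge f(x_0)-\Delta$ for all $x$.

**AF.1** $f$ is $p$ times continuously differentiable on $\mathbb R^n$.

**AF.2** For $j=1,\dots,p$, $\nabla^jf$ is Lipschitz continuous on $\mathbb R^n$ with constant $L_j>0$.

Let $\mathcal F_p^n$ be the class of problems satisfying these assumptions with $\Delta=L_1=\dots=L_p=1$. Multiplying $f$ by a constant reduces the general case to this one. If $T_p(x,s)$ is the Taylor polynomial of degree $p$ at $x$, then
$$\|\nabla^jf(x+s)-\nabla_s^jT_p(x,s)\|\le L_p\|s\|^{p+1-j}\qquad(0\le j\le p).\tag{2.1}$$

A *monotone search* from $x_k$ to $x_{k+1}$ is a continuous path $\gamma:[0,1]\to\mathbb R^n$ joining these points such that $f(\gamma(t))$ is non-increasing. We call it

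- a *linesearch* if $\gamma$ is affine,
- a *curvilinear search of degree $m$* if $\gamma$ is a polynomial of degree at most $m$ (as in Moré and Sorensen, 1979, where $m=2$),
- a *subspace search of dimension $m$* if $\gamma$ lies in an affine subspace of dimension at most $m$.

Each type is a special case of the next. The exact linesearch along a descent direction is monotone, because any increase would be preceded by an earlier minimizer.

A *run* is a finite sequence of monotone searches starting at $x_0$, each of which counts as one iteration. It is *successful* if its last iterate satisfies $\|g\|\le\epsilon$. Nothing is assumed about how the searches are chosen.

Our results on subspace searches involve one more notion. If $g(x)\ne0$, the *Cauchy point* is $x^C=x-t^Cg(x)$, where $t^C$ is the first $t>0$ at which the slope of $f(x-tg(x))$ equals half its initial value. If $g(x)=0$ we set $x^C=x$. Since $t^C\ge1/(2L_1)$,
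$$f(x)-f(x^C)\ge\tfrac12\|g(x)\|\,\|x-x^C\|\ge\frac{\|g(x)\|^2}{4L_1}.\tag{2.2}$$
Given $\kappa\in(0,1]$ and an integer $\nu\ge1$, a run is *safeguarded* if, among any $\nu$ consecutive iterations, at least one satisfies
$$f(x_k)-f(x_{k+1})\ge\kappa\,[f(x_k)-f(x_k^C)].\tag{2.3}$$
For instance, this holds if the method is periodically restarted by a steepest-descent step with exact linesearch.

Throughout, $C$ denotes a positive constant whose value may change from one occurrence to the next.

## 3 An optimal method with exact linesearches

Our method rests on a property of cubic polynomials. Their local minimizers were studied by Ahmadi and Zhang (2022), and the choice among minimizers of third-order models by Cartis, Hauser, Liu, Welzel and Zhu (2025). Here we need to know which points can be reached without climbing.

**Theorem 3.1** *Let $q$ be a polynomial of degree at most three on $\mathbb R^n$. Then $q$ is non-increasing along some ray from the origin, or along the segment from the origin to one of its local minimizers.*

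**Proof.** Suppose that there is no such ray. For a unit vector $v$, write
$$\phi_v(t)=q(tv)-q(0)=at+bt^2+ct^3,$$
where $a$, $b$ and $c$ depend continuously on $v$. If $a=0$ then $b>0$, since otherwise $q$ would be non-increasing along $v$ or along $-v$. Hence, if $\nabla q(0)=0$, the Hessian at the origin is positive definite and the origin is the required minimizer.

Assume now that $\nabla q(0)\ne0$, and consider the closed hemisphere on which $a\le0$. If $a<0$, then $\phi_v'$ is negative at zero and positive at some $t>0$, so it has a first positive root $t(v)$. This root is simple, because a quadratic with a double root does not change sign. If $a=0$, we set $t(v)=0$, which is also a simple root.

In both cases $\phi_v''(t(v))>0$. It follows that $b^2-3ac>0$ and $b+3c\,t(v)=\sqrt{b^2-3ac}$. Substituting this into $\phi_v'(t(v))=0$ gives
$$t(v)\left(b+\sqrt{b^2-3ac}\right)=-a.$$
The bracket is positive in both cases, so $t(v)$ is continuous on the hemisphere. Thus $\phi_v(t(v))$ attains its minimum at some $v_*$. This minimum is negative, and so $a<0$ at $v_*$.

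Finally, $\phi_v''(t)>0$ for all $(v,t)$ near $(v_*,t(v_*))$. For these pairs,
$$\phi_v(t)\ge\phi_v(t(v))\ge\phi_{v_*}(t(v_*)).$$
Hence $t(v_*)v_*$ is a local minimizer of $q$, and $q$ decreases along the segment leading to it. □

To stay within degree three, we regularize the Taylor model by a quadratic term.

**Lemma 3.2** *Suppose that AF.1 and AF.2 hold with $p\in\{1,2,3\}$. Let $\rho>0$ and $\lambda=L_p\rho^{p-1}$. For every $x$ there is a step $s$ with $\|s\|\le\rho$, depending on $f$ only through $T_p(x,\cdot)$, such that*
$$\frac{d}{dt}f(x+ts)\le-\lambda t\|s\|^2\qquad(0\le t\le1).\tag{3.1}$$
*Moreover, if $\|s\|<\rho$, then*
$$\|g(x+s)\|\le3\lambda\|s\|\quad\text{and, for }p\ge2,\quad\nabla^2f(x+s)\succeq-3\lambda I.\tag{3.2}$$

**Proof.** Apply Theorem 3.1 to $q(s)=T_p(x,s)+\lambda\|s\|^2$, and truncate the ray or segment at distance $\rho$. We obtain $s$ such that $q(ts)$ is non-increasing on $[0,1]$, and $s$ is a local minimizer of $q$ if $\|s\|<\rho$. By (2.1),
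$$\frac d{dt}f(x+ts)\le\frac d{dt}q(ts)-2\lambda t\|s\|^2+L_pt^p\|s\|^{p+1}\le-\lambda t\|s\|^2.$$
At a local minimizer, $\nabla_sT_p=-2\lambda s$ and $\nabla^2_sT_p\succeq-2\lambda I$. Then (3.2) follows from (2.1). □

The method uses $\rho=(\epsilon/(3L_p))^{1/p}$ and computes the step $s_k$ of Lemma 3.2 at $x_k$.

- If $\|s_k\|<\rho$, it stops at $x_{k+1}=x_k+s_k$.
- Otherwise $x_{k+1}$ is the first minimizer of $f$ on the ray $x_k+ts_k$, $t\ge0$. (If there is no first minimizer, take $t=1$.)

**Theorem 3.3** *Suppose that AF.0–AF.2 hold with $p\in\{1,2,3\}$. Then this method uses monotone linesearches and stops at a point where $\|g\|\le\epsilon$ after at most*
$$1+6\Delta(3L_p)^{1/p}\,\epsilon^{-(p+1)/p}\tag{3.3}$$
*iterations. If $p=3$, this point also satisfies $\nabla^2f\succeq-(3L_3)^{1/3}\epsilon^{2/3}I$.*

**Proof.** If $\|s_k\|=\rho$, then (3.1) shows that the linesearch does not stop before $t=1$. It therefore decreases $f$ by at least $\frac12\lambda\rho^2=\epsilon\rho/6$. By AF.0 this happens at most $6\Delta/(\epsilon\rho)$ times. If $\|s_k\|<\rho$, the conclusions follow from (3.2), since $3\lambda\rho=\epsilon$. □

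For $p>3$ we use the method with $p=3$. Inserting a step to the Cauchy point before each iteration makes the run safeguarded, with $\kappa=1$ and $\nu=2$, and at most doubles (3.3).

## 4 A faster method with curvilinear searches

We now show that curved searches do better when $n$ is fixed. The idea is that points from which no arc gives a good decrease cannot occupy a long interval of function values. If they did, we could select one of them at each level, and the resulting curve would itself supply a good arc. Selecting a curve level by level is a device of Kurdyka (1998), and bounding exceptional values by means of Taylor polynomials goes back to Yomdin (1983).

We use four standard facts (see van den Dries, 1998).

- Sets defined by polynomial inequalities, logical connectives and real quantifiers are semi-algebraic.
- The members of a semi-algebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.
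- A point can be selected from each non-empty member of a semi-algebraic family as a semi-algebraic function of the parameters.
- For each $k$, a semi-algebraic function of one variable is $C^k$ outside a finite set.

The next lemma is an elementary relative of the Yomdin–Gromov lemma (Gromov, 1987).

**Lemma 4.1** *Consider a uniformly bounded semi-algebraic family of maps from $[0,1]$ to a Euclidean space, and let $k\ge1$. There is a constant $C$ such that each map is $C^k$, with its first $k$ derivatives bounded by $C$, on some interval of length $1/C$.*

**Proof.** After removing a uniformly bounded number of points, each component is $C^{k+1}$ and its first $k+1$ derivatives have constant signs on each remaining interval. Take the longest interval. If a function is bounded by $B$ on an interval of length $\ell$ and has a monotone derivative, the mean-value theorem bounds this derivative by $6B/\ell$ on the middle third. It suffices to apply this observation $k$ times. □

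Given a polynomial $P$ and $\sigma>0$, we localize the iterates in the sets
$$\Omega(a)=\{y:\ P(y)\le P(a)-\sigma\|y-a\|\}$$
used by Ekeland (1974). By the triangle inequality,
$$y\in\Omega(a)\quad\text{implies}\quad\Omega(y)\subseteq\Omega(a).\tag{4.1}$$

**Lemma 4.2** *Given $n$, $p$ and $m$, there is an integer $K\ge1$ and, for each $\theta\in(0,1)$, a number $\eta\in(0,1)$ with the following property.*

*Let $0<\sigma\le\rho^3$ and $h=(\sigma/\rho^3)^{1/(2m+1)}$. Let $P$ be a polynomial of degree at most $p$ with $\|\nabla^4P\|\le2$ within distance $7n\rho$ of a point $a$. Call $y$* blocked *if*
$$y\in\Omega(a),\qquad\|y-a\|\le\rho,\qquad\nabla^2P(y)\succeq-4\rho^2I,\tag{4.2}$$
*and no polynomial arc $\gamma$ of degree at most $m$ with $\gamma(0)=y$ satisfies*
$$\frac d{dt}P(\gamma)\le-\eta\sigma\|\gamma'\|\ \text{ on }[0,1],\qquad\gamma(1)\in\Omega(a),\qquad P(\gamma(1))\le P(y)-\eta\sigma\rho h.\tag{4.3}$$
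*Then the values of $P$ at blocked points form at most $K$ intervals, each of length at most $\theta\sigma\rho$.*

**Proof.** Replacing $P$ by $\rho^{-4}P(a+\rho\,\cdot)$ and $\sigma$ by $\sigma/\rho^3$, we may assume that $a=0$, $\rho=1$ and $\sigma=h^{2m+1}\le1$. The sets of blocked points form one semi-algebraic family, whose parameters are $h$, $\eta$ and the coefficients of $P$. This gives a bound $K$ on the number of intervals. Both $K$ and the constants $C$ below depend only on $n$, $p$ and $m$.

Suppose that one interval is longer than $\theta\sigma$. We can then select, semi-algebraically in $t$ and all the parameters, blocked points $y(t)$ such that
$$P(y(t))=P(y(0))-\theta\sigma t\qquad(0\le t\le1).\tag{4.4}$$

We first choose coordinates adapted to this curve. Let $d\ge1$ be the dimension of its affine hull. Choose points $z_0,\dots,z_d$ on the curve whose simplex has at least half the supremal $d$-volume, and set
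$$A(u)=z_0+\sum_{i=1}^du_i(z_i-z_0),\qquad Q=P\circ A.$$
By Cramer's rule, $y(t)=A(u(t))$ with $u(t)\in[-2,2]^d$. The map $A$ is Lipschitz with constant $2\sqrt n$ and sends the cube $\mathcal C=[-3,3]^d$ into the ball of radius $7n$. Hence $\|\nabla^4Q\|\le C$ on $\mathcal C$. Let $B=1+\max_{\mathcal C}\|\nabla^2Q\|$.

*The gradient is small on the curve.* Let $G=\|\nabla Q(u(t))\|$ and suppose that $G\ge4\sqrt n\,\sigma$. Move from $u(t)$ along $-\nabla Q(u(t))$ for a distance $\min(1,G/(2B))$. The slope of $Q$ remains at most $-G/2$. The image of this segment under $A$ thus satisfies $\frac d{dt}P(\gamma)\le-\sigma\|\gamma'\|$, and it ends in $\Omega(a)$ by (4.1). As $y(t)$ is blocked, the last condition in (4.3) fails, so that
$$\min\left(\frac G2,\frac{G^2}{4B}\right)<\sigma h=h^{2m+2}.$$
Since $G/2>\sigma h$, we deduce that $G<2\sqrt B\,h^{m+1}$. Because $\sigma\le h^{m+1}$, we have in all cases
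$$\|\nabla Q(u(t))\|\le C\sqrt B\,h^{m+1}.\tag{4.5}$$

*The Hessian is bounded on the cube.* Let $e_0=0,e_1,\dots,e_d$ be the preimages of $z_0,\dots,z_d$, and let $\phi(t)=Q(e_i+t(e_j-e_i))$. The identity
$$\phi''(0)=6[\phi(1)-\phi(0)]-4\phi'(0)-2\phi'(1)$$
is exact for cubics, so it holds here with an error at most $C$. Together with (4.4) and (4.5), it gives
$$\nabla^2Q(e_i)[e_j-e_i]^2\le C\sqrt B.$$
The vectors $e_j-e_i$ ($j\ne i$) form a basis, and $\nabla^2Q(e_i)+16nI$ is positive semidefinite by (4.2). Hence $\|\nabla^2Q(e_i)\|\le C\sqrt B$ for each $i$.

On $\mathcal C$, the map $\nabla^2Q$ differs by at most $C$ from an affine map, and an affine map is determined by its values at $e_0,\dots,e_d$. Therefore $B\le C\sqrt B$, that is $B\le C$. By equivalence of norms on polynomials of bounded degree, also $\|\nabla^3Q\|\le C$ on $\mathcal C$.

*The curve supplies an arc.* The maps $t\mapsto\big(u(t),\,h^{-m-1}\nabla Q(u(t))\big)$ are now known to be uniformly bounded. For each $d$, they belong to a semi-algebraic family that depends only on $n$, $p$ and $m$. By Lemma 4.1, their first $m+1$ derivatives are bounded by $C$ on an interval $[t_0,t_0+1/C]$.

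For small $\zeta>0$, let $\pi$ be the polynomial of degree at most $m$ interpolating $u$ at $m+1$ equally spaced points of $[t_0,t_0+\zeta h]$, including both ends. On this interval the error $e=\pi-u$ satisfies
$$\|e\|\le C(\zeta h)^{m+1},\qquad\|e'\|\le C(\zeta h)^m.$$
In particular $\pi$ stays in $\mathcal C$. Expanding $\nabla Q(\pi)$ about $u$ and using (4.4), we obtain
$$\begin{aligned}\frac d{dt}Q(\pi)&\le-\theta\sigma+\langle\nabla Q(u),e'\rangle+\Big\langle\frac d{dt}\nabla Q(u),e\Big\rangle+C\|e\|\,(\|e\|+\|e'\|)\\&\le-\theta\sigma+C\zeta h^{2m+1}.\end{aligned}$$
If $\zeta$ is a small enough multiple of $\theta$, the right-hand side is at most $-\theta\sigma/2$.

The arc $A\circ\pi$ has speed at most $C$. It joins $y(t_0)$ to $y(t_0+\zeta h)\in\Omega(a)$ and decreases $P$ by $\theta\zeta\sigma h$. After an affine change of parameter, it therefore satisfies (4.3) whenever $\eta$ is below a threshold depending only on $\theta$, $n$, $p$ and $m$. For such $\eta$, this contradicts the fact that $y(t_0)$ is blocked. □

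The method crosses the short intervals of blocked values by calling itself at a smaller scale.

**Theorem 4.3** *Let $p\ge4$ and $m,n\ge1$, and let $\alpha$ be given by (1.1). There is a method using monotone curvilinear searches of degree $m$, safeguarded with $\kappa=1$ and $\nu=3$, that finds an iterate with $\|g\|\le\epsilon$ in at most $\kappa_{\rm upp}\epsilon^{-\alpha}$ iterations, for every problem in $\mathcal F_p^n$ and every $\epsilon\in(0,1)$. The constant $\kappa_{\rm upp}$ depends only on $n$, $p$ and $m$.*

**Proof.** It is enough to consider small $\epsilon$. Take $K$ from Lemma 4.2, let $\theta=(4K)^{-(2m+1)/3}$ and take the corresponding $\eta$. Set
$$\sigma=\frac\epsilon{12},\qquad r=\Big(\frac{\eta\sigma}2\Big)^{1/p},\qquad\rho_j=(4\sigma)^{1/3}\theta^{-j}.$$
Let $J$ be the first index with $\rho_J\ge r$. For small $\epsilon$, we have $\rho_J\le r/\theta$ and $r+7n\rho_J\le1$.

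The run stops as soon as an iterate satisfies $\|g\|\le\epsilon$. It is divided into stages. A stage starting at $\bar x$ uses the polynomial $P(y)=T_p(\bar x,y-\bar x)$ and the open ball $\mathcal B$ of centre $\bar x$ and radius $r$. By (2.1), $\|\nabla^4P\|\le2$ within distance one of $\bar x$, and on $\mathcal B$
$$\|\nabla f-\nabla P\|\le\tfrac12\eta\sigma,\qquad\|\nabla^2f-\nabla^2P\|\le r^{p-1}\le\sigma^{2/3}\le\rho_0^2.\tag{4.6}$$
The stage ends when an iterate lies outside $\mathcal B$ or when $P$ has decreased by $\sigma r$. It uses three kinds of monotone search.

(a) A step to the Cauchy point. By (2.2), it decreases $f$ by at least $2\sigma$ times its length.

(b) The step $s$ of Lemma 3.2 for $p=3$ and a radius $\rho_j$. If $\rho_j^2\|s\|<4\sigma$, then $\|s\|<\rho_j$ and the run stops by (3.2). Otherwise (3.1) gives a decrease of at least $2\sigma\|s\|$.

(c) An arc satisfying (4.3), truncated if it reaches the boundary of $\mathcal B$. By (4.6), $f$ decreases along it at a rate of at least $\frac12\eta\sigma$ per unit length.

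These estimates and (4.6) show that every completed stage decreases $f$ by at least $\frac12\eta\sigma r$, whichever way it ends. There are thus at most $C\epsilon^{-1-1/p}$ stages.

Observe also that a search (a) or (b) that ends neither the run nor the stage decreases $P$ by at least $\sigma$ times its length. By (4.1), it cannot leave any set $\Omega(a)$ in which it starts.

A *round* consists of a search (a), then a search (b), and then at most one search (c). This makes the run safeguarded. We now construct, for $0\le j\le J$, a *procedure of level $j$*. Started at an iterate $a$, it takes at most $N_j$ rounds. Unless the run or the stage ends first, it reaches a point
$$y\in\Omega(a)\quad\text{with}\quad P(y)\le P(a)-\sigma\rho_j.\tag{4.7}$$

At level $0$, one round with radius $\rho_0$ suffices. Indeed $\rho_0^3=4\sigma$, so (b) either stops the run or has length $\rho_0$. Thus $N_0=1$.

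At level $j\ge1$, we repeat the following until (4.7) holds. Perform (a), and then (b) with radius $\rho_j$, reaching $y\in\Omega(a)$. If (4.7) fails, then $\|y-a\|<\rho_j$ and the step (b) was shorter than $\rho_j$. Hence (3.2) and (4.6) give (4.2) with $\rho=\rho_j$. There are then two cases.

- If $y$ is not blocked, follow an arc satisfying (4.3). This can happen at most $1+\eta^{-1}(\rho_j^3/\sigma)^{1/(2m+1)}\le C(4K)^j$ times.
- If $y$ is blocked, call the procedure of level $j-1$ from $y$. It ends in $\Omega(y)\subseteq\Omega(a)$ and decreases $P$ by at least $\theta\sigma\rho_j$. Each interval of Lemma 4.2 therefore causes at most two calls.

It follows that $N_j\le C(4K)^j+2KN_{j-1}$, and so $N_j\le C(4K)^j$. The procedure of level $J$, started at $\bar x$, completes the stage in at most
$$C(4K)^J\le C\Big(\frac{r^3}{\sigma}\Big)^{1/(2m+1)}\le C\epsilon^{-\frac{p-3}{p(2m+1)}}$$
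rounds. Multiplying by the number of stages gives the result. □

## 5 Constructing the counter-examples

We next state the lower bounds. The first requires no safeguard.

**Theorem 5.1** *Let $p\ge1$ and $n\ge2$. There is a $\kappa_{\rm low}>0$, depending only on $p$, such that for every sufficiently small $\epsilon$ the class $\mathcal F_p^n$ contains*

*(i) a problem on which every successful run of monotone linesearches has at least $\kappa_{\rm low}\,\epsilon^{-1-1/\min(p,3)}$ iterations;*

*(ii) a problem on which, for every $m$, every successful run of monotone curvilinear searches of degree $m$ has at least $\kappa_{\rm low}\,\epsilon^{-1-1/p}/m$ iterations.*

**Theorem 5.2** *Fix $p$, $m$, $\kappa$ and $\nu$, and consider successful safeguarded runs of monotone subspace searches of dimension $m$. There are positive constants $\kappa_{\rm low}$ and $\kappa_{\rm dim}$, depending only on these four parameters, such that for every sufficiently small $\epsilon$*

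*(i) if $n\ge m+1$, there is a problem in $\mathcal F_p^n$ on which every such run has at least $\kappa_{\rm low}\,\epsilon^{-(2m+2)/(2m+1)}$ iterations;*

*(ii) if $n\ge\kappa_{\rm dim}\,\epsilon^{-4/3}$, there is a problem in $\mathcal F_p^n$ on which every such run has at least $\kappa_{\rm low}\,\epsilon^{-4/3}$ iterations.*

Our examples are rescalings of two functions of the form
$$F=W+\mu H,\qquad0<\mu\le1.$$
As in Cartis et al. (2012), one term forms a corridor and the other provides a gentle slope along it. Our corridors bend, so that no choice of direction can follow them for long.

The *first function* has variables $(u,v)\in\mathbb R\times\mathbb R^m$. Fix a smooth map $\xi:\mathbb R\to\mathbb R^m$ of period two such that
$$\xi(u)=(u^2,u^3,\dots,u^{m+1})\qquad(0\le u\le1).$$
Fix also a smooth non-increasing function $H_0$ that equals $-u$ for $u\le0$ and $-1$ for $u\ge2$. With $\psi(t)=\sqrt{1+t^2}-1$ and an integer $M\ge1$, define
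$$W(u,v)=\psi(\|v-\xi(u)\|),\qquad H(u)=H_0(u-4M)-4M.\tag{5.1}$$
The starting point is the origin, where $F=0$.

Each derivative of $F$ of positive order is bounded independently of $\mu$ and $M$. For $u\le4M$, we have $H(u)=-u$ and $\langle\nabla F,(1,\xi'(u))\rangle=-\mu$. Hence
$$F\ge\mu H\ge-5\mu M\ \text{ everywhere},\qquad\|\nabla F\|\ge\mu/C\ \text{ for }u\le4M.\tag{5.2}$$

The *second function* has variables $y\in\mathbb R^n$, with $n>m+3$, and is given by
$$W(y)=\sum_{j=1}^{n-1}(y_j-2y_{j+1}+y_jy_{j+1})^2,\qquad H(y)=\sum_{j=1}^n(1-y_j^2)^2.\tag{5.3}$$
It is a chained function, like those of Jarre (2013) and Carmon et al. (2020). Because it is a quartic, it can be compressed to a small scale without creating large derivatives of high order. Substitution shows that $W$ vanishes on the curve $\Gamma$ with components
$$\Gamma_j(z)=\frac1{1+2^{\,j-z}}\qquad(1\le z\le n).\tag{5.4}$$
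The starting point is $\Gamma(2)$. As $z$ grows, the coordinates move from near zero to near one in turn, so the curve keeps entering new dimensions.

We shall use the following remark. Suppose that a function is a sum over $j$ of terms in $(y_j,y_{j+1})$ whose derivatives of order $i\ge2$ are uniformly bounded. Then its own derivative of order $i$ is bounded independently of $n$, because
$$\sum_j(s_j^2+s_{j+1}^2)^{i/2}\le2^{i/2}\|s\|^i.\tag{5.5}$$

## 6 Verifying the examples

In the next two lemmas, constants depend only on $m$ and, for safeguarded runs, on $\kappa$ and $\nu$.

**Lemma 6.1** *There are constants $\mu_0\in(0,1/200]$ and $C$ such that every run of $N$ iterations on the first function that reaches $u=4M$ satisfies the following.*

*(i) If $m=1$, $\mu\le\mu_0$ and the run consists of linesearches, then $N\ge M\mu^{-1/3}/C$.*

*(ii) If $m=1$, $\mu\le\mu_0$ and the run consists of curvilinear searches of degree $d$, then $N\ge M/(4d)$.*

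*(iii) If $\mu M\le\mu_0$ and the run is safeguarded and consists of subspace searches of dimension $m$, then $N\ge M\mu^{-1/(2m+1)}/C$.*

**Proof.** The *crossing* of a strip $u_1\le u\le u_2$ is the part of the path between its first visit to $u=u_2$ and its last previous visit to $u=u_1$. For a connected piece of a crossing, let $\ell$ be the length of its projection on the $u$-axis, and let $\delta$ be the decrease of $F$ along it. Write $w=v-\xi(u)$, and let "osc" denote the maximum minus the minimum on the piece. Since $F$ is monotone along the path,
$$\operatorname{osc}W\le\delta+\mu\ell.\tag{6.1}$$
If $m=1$, the range of $|w|$ is at least half as long as that of $w$. As $\psi$ is convex and $\psi(0)=0$, we then have
$$\operatorname{osc}W\ge\psi(\tfrac12\operatorname{osc}w).\tag{6.2}$$

Parts (i) and (iii) use the same count. Suppose that $B$ non-overlapping pieces satisfy
$$\ell_i^{2m+2}\le C(\delta_i+\mu\ell_i)\quad\text{and}\quad S=\sum_i\ell_i\ge M/2.\tag{6.3}$$
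By (5.2), $\sum_i\delta_i\le5\mu M\le10\mu S$. Hölder's inequality gives $S^{2m+2}/B^{2m+1}\le C\mu S$, and so
$$B\ge M\mu^{-1/(2m+1)}/C.\tag{6.4}$$

(i) Cut the crossings of the strips $4j\le u\le4j+1$, $0\le j<M$, at the iterates. This produces $B\le N+M$ segments with $S\ge M$. On a segment with $\ell>0$, $w$ is a function of $u$ with second derivative $-2$, so that $\operatorname{osc}w\ge\ell^2/4$. Since $\psi(t)\ge t^2/3$ on $[0,1]$, (6.1) and (6.2) give $\ell^4\le192(\delta+\mu\ell)$. Thus (6.4) yields $N+M\ge M\mu^{-1/3}/C$, which proves (i) if $\mu_0$ is small enough.

(ii) Consider the crossings of the strips $4j\le u\le4j+3$, $0\le j<M$. At the four integers of such a strip, $\xi$ takes the values $0,1,0,1$, whose second differences are $-2$ and $2$.

Suppose that a crossing is the graph of a convex or concave function of $u$. Then $w$ has a second difference of modulus at least two, so $\operatorname{osc}w\ge1$ and
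$$\delta\ge\psi(\tfrac12)-3\mu>\tfrac1{10}.$$
The total decrease is at most $M/40$, so at most $M/4$ crossings are of this form.

Every other crossing contains a junction of two arcs, or an isolated zero of $u'$ or of $u'v''-u''v'$ on an arc. Each arc accounts for at most $3d$ such points. Hence $3dN\ge3M/4$.

(iii) By (5.2), $W\le5\mu_0<1$ along the whole run. Consequently
$$\|w\|^2\le3W,\qquad\|\nabla F\|^2\ge\frac{\|w\|^2}{1+\|w\|^2}\ge\frac W2.\tag{6.5}$$

Consider a connected piece of a single search lying in a strip $4j\le u\le4j+1$. By periodicity we may take $j=0$. The piece lies in a hyperplane $a_0+a_1u+\langle a,v\rangle=0$ with $\|(a_1,a)\|=1$. The polynomial $a_0+a_1u+\langle a,\xi(u)\rangle$ has degree at most $m+1$ and is bounded in modulus by $\max\|w\|$ on an interval of length $\ell$. If $\ell>0$, Lagrange interpolation bounds its coefficients by $C\ell^{-m-1}\max\|w\|$. Since $\|(a_1,a)\|=1$, (6.5) gives
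$$\ell^{2m+2}\le C\max W.\tag{6.6}$$
In particular, $\ell\le1/(4\nu)$ if $\mu_0$ is small enough.

Divide the run into blocks of at most $\nu$ iterations, starting a block at iteration zero and at each iteration satisfying (2.3). The crossing of a strip overlaps at most two blocks that it does not contain, and together they cover at most half its width. The blocks contained in the $M$ crossings therefore have $S\ge M/2$.

Consider one of these blocks, with width $\ell$ and decrease $\delta$. At its first point $W\le C\delta$. This follows from (2.2), (2.3) and (6.5), or from $W=0$ at the origin. By (6.1), $W\le C(\delta+\mu\ell)$ throughout the block. One of its searches has width at least $\ell/\nu$, so (6.6) gives (6.3). The result follows from (6.4) and $N\ge B$. □

**Lemma 6.2** *There are constants $\mu\in(0,1]$ and $C$, independent of $n$, with the following property. On any smooth function that is bounded below and agrees with the second function on $[-2,2]^n$, every safeguarded run of subspace searches of dimension $m$ from $\Gamma(2)$ needs at least $(n-m-3)/C$ iterations to reach a point with gradient norm less than $\mu/C$.*

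**Proof.** The constants $C$ below are independent of $\mu$, which is chosen last. By (5.5), the second and third derivatives of $W$ and $H$ are bounded by $C$ on $[-2,2]^n$.

*Estimates on the curve.* At $y=\Gamma(z)$, let $\tau_j=y_j(1-y_j)$. Then
$$\Gamma'=(\ln2)\,\tau,\qquad\tfrac14\,2^{-|j-z|}\le\tau_j\le2^{-|j-z|},\qquad\frac{\partial H}{\partial y_j}=-4(1+y_j)\tau_j.$$
Writing $\bar H(z)=H(\Gamma(z))$, we obtain
$$1/C\le\|\tau\|\le C,\qquad\|\nabla H\|\le C,\qquad-C\le\bar H'\le-1/C.\tag{6.7}$$

Let $J$ be the Jacobian at $y$ of the $n-1$ residuals defining $W$. Since $J\tau=0$,
$$(Je)_j=(1+y_{j+1})\,\tau_j\Big(\frac{e_j}{\tau_j}-\frac{e_{j+1}}{\tau_{j+1}}\Big).$$
Let $i$ be an integer nearest to $z$, and let $\hat e=e-(e_i/\tau_i)\tau$. For $l$ between $i$ and $j$, we have $\tau_j/\tau_l\le8\cdot2^{-|j-l|}$. Summing the above differences from $i$ to $j$ thus gives
$$|\hat e_j|\le8\sum_l2^{-|j-l|}\,|(Je)_l|.$$
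By Young's convolution inequality,
$$\|e\|\le\|\hat e\|\le24\|Je\|\qquad\text{whenever }e\perp\tau.\tag{6.8}$$

*Estimates near the curve.* For a small constant $\omega>0$, define
$$\mathcal T=\{y:\ \operatorname{dist}(y,\Gamma)\le\omega,\ \ \bar H(n-m-1)\le H(y)\le\bar H(2)\}.$$
Write $y\in\mathcal T$ as $\Gamma(z)+e$, where $\Gamma(z)$ is a nearest point of the curve. Since $|H(y)-\bar H(z)|\le C\omega$, (6.7) shows that $1<z<n$, and so $e\perp\tau$. Taylor's theorem gives
$$\big|W(y)-\|Je\|^2\big|\le C\|e\|^3,\qquad\|\nabla W(y)-2J^TJe\|\le C\|e\|^2.$$
With (6.8), we deduce for small $\omega$ that
$$\frac{\|e\|^2}C\le W\le C\|e\|^2,\qquad\|\nabla W\|\ge\frac{\|e\|}C,\qquad|\langle\nabla W,\tau\rangle|\le C\|e\|^2.\tag{6.9}$$

If $\|e\|$ exceeds a large enough multiple of $\mu$, then $\|\nabla F\|\ge\|\nabla W\|-C\mu\ge\mu$. Otherwise (6.7) and (6.9) give $\langle\nabla F,\tau\rangle\le-\mu/C+C\mu^2$. For small $\mu$, we thus have on $\mathcal T$
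$$\|\nabla F\|\ge\mu/C,\qquad W\le C(\|\nabla F\|+C\mu)^2\le C\|\nabla F\|^2.\tag{6.10}$$
The points $y-t\nabla F(y)$, $0\le t\le1/C$, lie in $[-2,2]^n$, so $t^C\ge1/C$. An iteration that starts at $y\in\mathcal T$ and satisfies (2.3) therefore decreases the objective by at least $\kappa'W(y)$, where $\kappa'\in(0,1)$ is independent of $\mu$ and $n$.

*One search makes bounded progress.* Consider a connected piece of one search lying in $\mathcal T$. Suppose that its range of $H$ contains $[\bar H(j+1),\bar H(j)]$ for some integer $j$. For each $z\in[j,j+1]$, the piece has a point where $H=\bar H(z)$. By (6.7), this point is within $C\omega$ of $\Gamma(z)$.

Projecting on the coordinates $j,\dots,j+m$, we find that the curve
$$\Big(\frac1{1+t},\frac1{1+2t},\dots,\frac1{1+2^mt}\Big),\qquad\tfrac12\le t\le1,$$
lies within $C\omega$ of a hyperplane of $\mathbb R^{m+1}$. But its components have distinct poles, so it lies in no hyperplane and its convex hull contains a ball. This is a contradiction for small $\omega$. By (6.7), $H$ therefore varies by at most a constant $C_0$ on any such piece.

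*The run stays near the curve.* Follow the run until its distance to $\Gamma$ first equals $\omega$ or $H$ first equals $\bar H(n-m-1)$. Up to that moment it lies in $\mathcal T$, because $\mu H\le F\le\mu\bar H(2)$. By (6.10), no point with the required small gradient is met before then.

Divide this part of the run into blocks as in Lemma 6.1. If a block starts at $y$, then $W\le W(y)+\mu\nu C_0$ along it. The next block starts at a point $y^+$ with
$$W(y^+)\le(1-\kappa')W(y)+\mu\nu C_0.$$
Since $W=0$ initially, $W\le\mu\nu C_0(1+1/\kappa')$ throughout. For small $\mu$, (6.9) shows that the distance to $\Gamma$ never reaches $\omega$.

The run must therefore reduce $H$ from $\bar H(2)$ to $\bar H(n-m-1)$ inside $\mathcal T$. By (6.7) this reduction is at least $(n-m-3)/C$, and each iteration achieves at most $C_0$ of it. □

It remains to rescale the two functions.

**Proof of Theorems 5.1 and 5.2.** Monotonicity, the type of a search and condition (2.3) are unchanged by positive scalings of the objective and of the variable. We may also add variables on which $f$ does not depend, since projecting them out preserves these properties. Below, $\beta>0$ is a small constant and $D$ is a large constant chosen after $\beta$. Neither depends on $\epsilon$.

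Take the first function with $m=1$ and $\mu=\mu_0$, and set
$$r=D\epsilon^{1/p},\qquad M=\lceil r^{-p-1}\rceil,\qquad f(x)=\beta r^{p+1}F(x/r).$$
For small $\epsilon$ we have $r\le1$, and the problem belongs to $\mathcal F_p^2$. By (5.2), $\|g\|\ge\beta r^p\mu_0/C>\epsilon$ as long as $u\le4M$. Lemma 6.1(i) and (ii) give Theorem 5.1(i) for $p\le3$ and Theorem 5.1(ii) for all $p$.

Next take the first function with
$$\mu=D\epsilon,\qquad M=\lfloor\mu_0/\mu\rfloor,\qquad f=\beta F.$$
This problem belongs to $\mathcal F_p^{m+1}$, and again $\|g\|>\epsilon$ as long as $u\le4M$. For $m=1$, Lemma 6.1(i) gives Theorem 5.1(i) for $p\ge3$. For general $m$, Lemma 6.1(iii) gives Theorem 5.2(i).

Finally take $\mu$ from Lemma 6.2, $r=D\epsilon^{1/3}$ and $n=\lceil r^{-4}\rceil$. Let $\chi$ be a smooth compactly supported function equal to the identity on $[-2,2]$, and let $\chi_j$ be its value at the $j$-th coordinate of $x$. Define
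$$f(x)=\beta\sum_{j=1}^{n-1}(r\chi_j-2r\chi_{j+1}+\chi_j\chi_{j+1})^2+\beta\mu\sum_{j=1}^n(r^2-\chi_j^2)^2,\qquad x_0=r\Gamma(2).$$
Then $f\ge0$ and $f(x_0)\le\beta\mu nr^4\le2\beta$. By (5.5), the problem belongs to $\mathcal F_p^n$. Moreover, $f(ry)=\beta r^4F(y)$ on $[-2,2]^n$, where $F$ is the second function. Since $\beta r^3\mu/C>\epsilon$, Lemma 6.2 gives Theorem 5.2(ii). □

## 7 Conclusions

We have shown that the optimal worst-case complexity of monotone linesearch methods under AF.0–AF.2 is of order $\epsilon^{-1-1/\min(p,3)}$ in every dimension $n\ge2$. For $p=1$, no choice of directions improves on the order of steepest descent. For $p\le3$, exact linesearches match regularization methods, and for $p\ge4$ they cannot. Curved searches overcome the exponent $4/3$ in each fixed dimension. Among safeguarded methods, their optimal exponent tends to $(2m+2)/(2m+1)$ as $p\to\infty$ when $n>m$, while the best bound independent of $n$ remains of order $\epsilon^{-4/3}$ for $p\ge3$.

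These results count iterations and ignore the cost of computing a direction or an arc. Unlike the example of Cartis et al. (2012), ours depend on $\epsilon$. The lower bounds do not cover searches that jump over ridges, as backtracking or global line minimization may do. Some restriction of this kind is necessary, since an unrestricted direction could otherwise lead straight to a solution.

In fixed dimension, a gap remains between our upper and lower bounds when $m\ge2$ and $p\ge4$ is finite. The optimal exponent for curvilinear searches without a safeguard is also open in this range.

## References

A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, **397**, 108119, 2022.

X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

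E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, **163**, 359–368, 2017.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120, 2020.

C. Cartis, N. I. M. Gould, and Ph. L.Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of the steepest-descent method with exact linesearches. Report NAXYS-16-2012, University of Namur, 2012.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. A note about the complexity of minimizing Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, **28**(3), 451–457, 2013.

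C. Cartis, R. Hauser, Y. Liu, K. Welzel, and W. Zhu. Efficient implementation of third-order tensor methods with adaptive regularization for unconstrained optimization. arXiv:2501.00404, 2025.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, **47**, 324–353, 1974.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, **145–146**, 225–240, 1987.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *Proceedings of the 36th Conference on Learning Theory*, 2023.

F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, **28**(3), 2013.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, **48**(3), 769–783, 1998.

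J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Mathematical Programming*, **16**, 1–20, 1979.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer Academic Publishers, Dordrecht, 2004.

W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.

C. W. Royer and S. J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM Journal on Optimization*, **28**(2), 1448–1477, 2018.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, **264**, 495–515, 1983.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
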